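# The Price of Continuity in Hierarchical Clustering: Optimal Hamming–Lipschitz Stability of Ultrametric Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subdominant (single-linkage) ultrametric is 1-Lipschitz in $\ell_\infty$, yet one edited distance can change $\Theta(n^2)$ of its entries. We determine how much of this instability is unavoidable for operators that map dissimilarities to ultrametrics and fix every ultrametric. We construct a randomized operator for which one edit changes $O(1)$ output entries in expectation, on every input. The optimum rises to $\Theta(n)$ if the operator must be deterministic, to $\Theta(n)$ if it must be continuous, and to $\Theta(n^2)$ if it must be both. We also find the trade-off between the two kinds of stability. For randomized operators that are $K$-Lipschitz in $\ell_\infty$, the optimum is quadratic when $K<3$ and is $n^{1+2^{-\Theta(K)}}$ as $K$ grows. In particular, a linear bound first becomes possible at $K=\Theta(\log\log n)$.

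## 1 Introduction

A hierarchical clustering method can be viewed as an operator that sends a dissimilarity $d$ to an ultrametric, whose entries are the merge heights of a dendrogram. Single linkage produces the subdominant ultrametric $u_d$. Stability has long been a main argument in its favour. Jardine and Sibson [1971] made continuity one of their axioms, and Carlsson and Mémoli [2010] proved that $d\mapsto u_d$ is non-expansive in the sup norm and in the Gromov–Hausdorff distance. Moulton and Steel [1999] studied continuous retractions onto tree metrics for similar reasons.

Mazumder, Roy and Rathore [2026] asked instead how many entries of $u_d$ change when a few entries of $d$ are edited. They proved Hamming–Lipschitz bounds in terms of the minimum spanning tree, and showed that one edit can change $\Theta(n^2)$ entries. They present the *magnitude* and the *extent* of a change as complementary measures of stability.

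### 1.1 Gaps in Previous Theory and Motivation

Their analysis concerns one operator. It does not say whether another operator can avoid the quadratic blow-up, or whether magnitude and extent can be controlled together. Table 1 answers both questions.

| Continuity requirement | Deterministic | Randomized | Reference |
|---|---|---|---|
| None | exactly $n-1$ | $\Theta(1)$ | Theorems 3.1, 3.2 |
| Continuous | $\Theta(n^2)$ | $\Theta(n)$ | Theorems 3.2, 3.3 |
| $K$-Lipschitz in $\ell_\infty$, $K$ large | $\Theta(n^2)$ | $n^{1+2^{-\Theta(K)}}$ | Theorems 3.2, 3.3 |
| $K$-Lipschitz in $\ell_\infty$, $1\le K<3$ | $\Theta(n^2)$ | $\Theta(n^2)$ | Theorem 3.2 |

*Table 1: The smallest achievable worst-case (expected) number of output entries changed by one edit, over all operators that fix ultrametrics.*

### 1.2 Sparse Errors and Sensitivity in Modern Clustering

The Ultrametric Violation Distance problem asks for an ultrametric that disagrees with $d$ in the fewest entries. Cohen-Addad, Fan, Lee and de Mesmay [2022] gave a constant-factor approximation. The factor was reduced to 5 by Charikar and Gao [2024] and to 4 by Lee and An [2026], and Kipouridis [2023] treated tree metrics. Such guarantees bound the distance between two outputs only by a multiple of the fitting error, which can be $\Theta(n^2)$ even when the inputs differ in one entry.

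Varma and Yoshida [2021] developed the study of the sensitivity of graph algorithms. Li, He, Bai and Peng [2025] bound the average sensitivity of hierarchical $k$-median clustering to the deletion of a random point. Balcan, Liang and Gupta [2014] give a robust linkage method under structural assumptions on the data. Kuroda, Dreveton, Grossglauser and Thiran [2026] use exactness on ultrametrics as an axiom for hierarchies without heights.

**Takeaway:** To our knowledge, earlier work gives neither an operator with a bounded Hamming–Lipschitz constant nor a trade-off that applies to all operators.

### 1.3 Contributions

- **Constant Hamming–Lipschitz stability.** One edit need only change $O(1)$ entries in expectation (Theorem 3.1). The same holds for tree metrics (Corollary 3.4).
- **Why single linkage is fragile.** Determinism and continuity each cost a factor of $n$. Every operator with both properties has a quadratic worst case (Theorem 3.2).
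- **Magnitude versus extent.** We determine the trade-off up to a constant factor in $K$ (Theorem 3.3).

Sections 4 and 5 give the two constructions. *All proofs are in the appendices.*

## 2 Notation, Assumptions, and Preliminaries

Let $V=\{1,\dots,n\}$, with $n\ge6$ in the lower bounds. A *dissimilarity* is a symmetric map $d:V\times V\to[0,\infty)$ with zero diagonal. It is an *ultrametric* if $d(x,y)\le\max\{d(x,z),d(z,y)\}$ for all $x,y,z$. Distinct points may be at distance zero. Formulas that define dissimilarities refer to distinct points, and $\|\cdot\|_0$ counts unordered pairs. We write $t_+=\max\{t,0\}$ and $S^c=V\setminus S$.

**Definition 2.1.** A *method* $R$ is a family of maps $R_\omega$ from dissimilarities to ultrametrics, indexed measurably by a random seed $\omega$, such that $R_\omega(u)=u$ for every ultrametric $u$. It is *deterministic* if it ignores the seed, and *continuous* if every $R_\omega$ is continuous. It is *$K$-stable* if
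$$\|R_\omega(d)-R_\omega(d')\|_\infty\le K\|d-d'\|_\infty\qquad\text{for all }\omega,d,d'.$$
Its *Hamming–Lipschitz constant* is
$$L(R)=\sup_{\|d-d'\|_0=1}\mathbb E\,\|R_\omega(d)-R_\omega(d')\|_0 .$$

Both runs use the same seed, and the inputs do not depend on it. Editing one entry at a time gives
$$\mathbb E\,\|R(d)-R(d')\|_0\le L(R)\,\|d-d'\|_0\qquad\text{for all }d,d'.\tag{1}$$
When two runs are compared, a prime marks the quantities computed from $d'$.

### 2.1 Two Standard Facts

**Subdominant ultrametric.** The entry $u_d(x,y)$ is the minimum, over paths from $x$ to $y$, of the longest edge on the path. The map $d\mapsto u_d$ is monotone and is a 1-stable method [Carlsson and Mémoli, 2010].

**Jaccard distance.** The function $J(A,B)=|A\triangle B|/|A\cup B|$ is a metric on nonempty finite sets. It equals the probability that $A$ and $B$ have different earliest elements in a uniformly random order [Broder, 1997].

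## 3 Optimal Stability under Sparse Edits

The first theorem shows that the effect of an edit need not grow with $n$.

**Theorem 3.1 (Constant Hamming–Lipschitz stability).** *There is an absolute constant $C_0$ such that, for every $n$, there is a polynomial-time randomized method with*
$$\mathbb E\,\|R(d)-R(d')\|_0\le C_0\,\|d-d'\|_0\qquad\text{for all }d,d'.$$

**Remark.** *Neither input has to be close to an ultrametric, and the edits may have any size. The proof gives $C_0=5\cdot10^6$, which we have not optimized.*

This method is randomized and discontinuous. The next theorem shows that both features are necessary.

**Theorem 3.2 (The cost of determinism and of continuity).**

1. *The minimum of $L(R)$ over deterministic methods is $n-1$.*
2. *Every continuous method has $L(R)\ge(n-3)/10$.*
3. *Every deterministic continuous method has $L(R)\ge\lfloor n^2/4\rfloor$.*
4. *Every $K$-stable method with $K<3$ has $L(R)\ge\lfloor n^2/4\rfloor$.*

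**Remark.** *By part 3, the quadratic behaviour found by Mazumder, Roy and Rathore follows from continuity, the property for which single linkage is usually chosen.*

It remains to treat randomized $K$-stable methods for larger $K$. Let $L^*(n,K)$ be the infimum of $L(R)$ over them.

**Theorem 3.3 (Magnitude–extent trade-off).** *There is an absolute constant $C$ such that, for all $n\ge6$ and $K\ge1$,*
$$\frac1{40}\,n^{1+2^{-K-3}}\ \le\ L^*(n,K)\ \le\ C\,n^{1+2^{1-K/256}}.$$

**Remark.** *For small $\varepsilon$, the least $K$ that permits $L=O(n^{1+\varepsilon})$ is $\Theta(\log(1/\varepsilon))$. The least $K$ that permits $L=O(n)$ is $\Theta(\log\log n)$, so Theorem 3.2(2) is tight up to a constant. All our lower bounds also hold for metric inputs: add one large constant to every off-diagonal entry in their proofs.*

Hamming stability also gives a good fit, and it transfers to *tree metrics*, that is, distances between points of a tree with nonnegative edge lengths.

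**Corollary 3.4.** *The method of Theorem 3.1 satisfies $\mathbb E\|R(d)-d\|_0\le(C_0+1)\|d-u\|_0$ for every ultrametric $u$. There is also a randomized map from dissimilarities to tree metrics that fixes every tree metric and has Hamming–Lipschitz constant at most $3C_0+2$.*

## 4 Construction I: Constant Hamming–Lipschitz Stability

We cluster points whose balls nearly agree, an idea used by Cohen-Addad et al. [2022]. A point whose row has about $m$ inconsistencies is kept as a singleton until its ball has about $m$ points. Matching the resolution to the size of the error follows the Whitney-type extensions of Lee and Naor [2005]. The main difficulty is to measure inconsistency so that one edit has bounded total effect over all points and scales.

### 4.1 Defects

For $t\ge0$, let $B_t(x)=\{y:d(x,y)\le t\}$ and $J_t(x,y)=J(B_t(x),B_t(y))$. Define
$$\mathcal H(x,y)=\bigl\{w\in V:\max\{d(x,w),d(x,y)\}\ne\max\{d(y,w),d(x,y)\}\bigr\},$$
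and let $H(x,y)=|\mathcal H(x,y)|$. If $t\ge d(x,y)$, the truncated rows $\max\{d(x,\cdot),t\}$ and $\max\{d(y,\cdot),t\}$ agree outside $\mathcal H(x,y)$. In particular,
$$|B_t(x)\triangle B_t(y)|\le H(x,y)\qquad\text{for }t\ge d(x,y).\tag{2}$$

The *defect* of $x$ is
$$\beta(x)=\max_{t\ge0}\psi(x,t),\qquad\text{where}\quad\psi(x,t)=\sum_{y\in B_t(x)}\min\Bigl\{1,\frac{8H(x,y)}{|B_t(x)|}\Bigr\}^2 .$$
All defects vanish on an ultrametric. Call $x$ *good at level $t$* if $|B_t(x)|>8\beta(x)$.

**Lemma 4.1 (Gap).** *Let $x$ be good at level $t$.*

1. *If $y$ is also good at level $t$, then $J_t(x,y)<1/4$ or $J_t(x,y)>3/4$.*
2. *At most $2|B_t(x)|$ points $y$ satisfy $J_t(x,y)<1/4$.*

**Lemma 4.2 (Stability of defects).** *If $\|d-d'\|_0=1$, then $\sum_x|\beta(x)-\beta'(x)|\le12364$.*

### 4.2 The Method

Introduce $16n$ dummy symbols. The seed has three independent parts: a uniform $\theta\in[0,1)$, a uniformly random order of $V$ together with the dummies, and a uniform point $o\in V$.

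1. For each $x$, list $V$ in nondecreasing order of $d(x,\cdot)$, breaking ties by index. Append the dummies in a fixed order, at distance $\infty$.
2. Put $N(x)=\lfloor8\beta(x)+\theta\rfloor$. The *window* of $x$ consists of the entries in positions $N(x)+1,\dots,2N(x)+1$ of its list. Let $h(x)$ be the distance from $x$ to the element of its window that is earliest in the random order.
3. Let $Q(x,y)$ be the least $t\ge\max\{h(x),h(y)\}$ such that $J_s(x,y)<1/2$ for all $s\ge t$. It is infinite exactly when $h(x)$ or $h(y)$ is.
4. Call $x$ *lost* if $h(x)=\infty$. If $o$ is lost, output the zero ultrametric. Otherwise output $R(x,y)=Q(\pi x,\pi y)$, where $\pi$ sends lost points to $o$ and fixes the others, and $Q(o,o)=0$.

## 5 Construction II: Simultaneous Stability in Magnitude and Extent

The second method refines the hierarchy along nested random samples. Single linkage is used only inside clusters that contain no point of the previous sample, and such clusters tend to be small. We call them *ponds*, as in the theory of invasion percolation [Wilkinson and Willemsen, 1983], whose exploration process we also use.

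### 5.1 Samples and Ponds

Fix an integer $r\ge1$ and put $\lambda=1/(4r)$. Let $M_i=n^{(4/5)^i}$ for $0\le i<r$, and let $M_r=1$. Put $m_{2i}=M_i$ and $m_{2i-1}=\sqrt{M_{i-1}M_i}$.

The seed consists of a uniform point $o\in V$ and independent uniform marks $\tau(x)\in[0,1]$. Let
$$V_0=\{o\},\qquad V_j=\{o\}\cup\{x:\tau(x)\le1/m_j\}\quad(1\le j\le2r).$$
Thus $V_{2r}=V$. Write $h_j(x)=\min_{q\in V_j}d(x,q)$. The *leaders* of stage $j$ are the points of $Y_j=V_j\setminus V_{j-1}$.

Stages $2i-1$ and $2i$ form *round* $i$. In both stages, let $W=V_{2i}$, and let $u_W$ be the subdominant ultrametric of $d$ restricted to $W$. For $y\in W\setminus V_{j-1}$, define its *level*, *pond* and *shore* at stage $j$ by
$$\begin{aligned}
\alpha_j(y)&=\min_{q\in V_{j-1}}u_W(y,q),\\
\Lambda_j(y)&=\{y\}\cup\{z\in W:u_W(y,z)<\alpha_j(y)\},\\
\Gamma_j(y)&=\Lambda_j(y)\cup\{x\in V:d(x,z)<\alpha_j(y)\text{ for some }z\in\Lambda_j(y)\}.
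\end{aligned}$$
The ponds partition $W\setminus V_{j-1}$, the level is constant on each pond, and $\Gamma_j(y)\cap W=\Lambda_j(y)$.

### 5.2 The Method

Start with $R_0(x,y)=\max\{d(x,o),d(y,o)\}$. Stage $j$ turns $U=R_{j-1}$ into $R_j$ in two steps, and the output is $R_{2r}$. Within a stage we write $\alpha=\alpha_j$.

**Merging the leaders.** For distinct leaders $p,q$, let $\delta(p,q)=(\alpha(p)-u_W(p,q))_+$. This is symmetric, is positive exactly when $p$ and $q$ share a pond, and satisfies
$$\delta(p,q)\ge\min\{\delta(p,z),\delta(z,q)\}.\tag{3}$$
Set $\eta=0$ outside $Y_j$. For a leader $p$, set
$$\eta(p)=\max\Bigl\{\alpha(p),\ \max_{q\in Y_j\setminus\{p\}}\min\bigl\{U(p,q),\ \alpha(p)+\delta(p,q)/\lambda\bigr\}\Bigr\}.$$
Here and below, an empty maximum is $0$. Let $U^+(x,y)=\max\{U(x,y),\eta(x),\eta(y)\}$. For pairs of leaders, let
$$U^*(p,q)=U^+(p,q)-\Bigl(\delta(p,q)-\lambda\bigl(U^+(p,q)-\alpha(p)\bigr)\Bigr)_+,$$
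and let $U^*=U^+$ on all other pairs. Leaders are thus raised to a common height before they are joined, so joining them cannot bridge two existing clusters.

**Attaching the other points.** For $x\notin V_j$ and a leader $p$, put
$$c(x)=h_{j-1}(x),\qquad s(x,p)=(\alpha(p)-d(x,p))_+ .$$
For $x\in V_j$, put $c(x)=0$ and $s(x,p)=0$. For $S\subseteq V$, the *vote* of $x$ for $S$ is
$$v_x(S)=\max_{p\in Y_j\cap S}s(x,p)-\max_{p\in Y_j\setminus S}s(x,p).$$
Call $(S,t)$ *admissible* if $0\le t<\infty$ and $U^*(x,y)\ge t$ for all $x\in S$ and $y\notin S$. Define
$$g_x(S,t)=\begin{cases}\min\{t,\ t+v_x(S)+\lambda(t-c(x))_+\},&x\in S,\\[2pt] \min\{t,\ t+v_x(S),\ c(x)+v_x(S)/\lambda\},&x\notin S.\end{cases}$$
This is the height that the cut retains when $x$ is placed on the side $S$. Finally, let
$$R_j(x,y)=\Bigl(\ \sup_{(S,t)\text{ admissible}}\min\{g_x(S,t),\ g_y(S^c,t)\}\Bigr)_+ .\tag{4}$$
We call the minimum in (4) the *value* of $(S,t)$ for $(x,y)$.

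### 5.3 Properties

**Lemma 5.1 (Validity).** *Every $U^*$ and every $R_j$ is an ultrametric.*

**Lemma 5.2 (Exactness).** *If $d$ is an ultrametric, then $R_j(x,y)=\max\{d(x,y),h_j(x),h_j(y)\}$. In particular, $R_{2r}=d$.*

**Lemma 5.3 (Magnitude).** *For every seed, $d\mapsto R_{2r}$ is $81r$-Lipschitz in $\ell_\infty$.*

Now let $d$ and $d'$ differ only on $\{a,b\}$, labelled so that $d(a,b)>d'(a,b)$. Ponds and shores refer to $d$. Let $X_i$ be the set of endpoints of this pair whose *other* endpoint lies in $V_{2i}$, and put $Z_0=X_0$. For stage $j$ in round $i$, define
$$Z_j=Z_{j-1}\cup X_i\cup\bigcup_{y\in\Sigma_j(Z_{j-1})}\Gamma_j(y),\qquad \Sigma_j(A)=(A\cap Y_j)\cup\bigl(X_i\cap(W\setminus V_{j-1})\bigr).$$

**Lemma 5.4 (Localization).** *If $x,y\notin Z_j$, then $R_j(x,y)=R'_j(x,y)$.*

**Lemma 5.5 (Extent).** *If $M_{r-1}\ge2$, then $\mathbb E|Z_{2r}|\le C_1M_{r-1}$ for an absolute constant $C_1$.*

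## 6 Conclusion

Quadratic sensitivity to one edit is shared by all deterministic continuous methods. Randomization reduces it to linear, and also giving up continuity reduces it to a constant. Under a sup-norm Lipschitz bound $K$, the optimal exponent approaches $1$ exponentially fast in $K$ but never reaches it.

These are worst-case theoretical results, and our constants are large. The exact exponent for a given $K$ remains open. So does the threshold value of $K$ at which subquadratic methods appear, which our proofs place between $3$ and $162$.

## References

- R. Agarwala, V. Bafna, M. Farach, M. Paterson and M. Thorup. On the approximability of numerical taxonomy (fitting distances by tree metrics). *SIAM J. Comput.* 28, 1999.
- M.-F. Balcan, Y. Liang and P. Gupta. Robust hierarchical clustering. *JMLR* 15, 2014.
- A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
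- G. Carlsson and F. Mémoli. Characterization, stability and convergence of hierarchical clustering methods. *JMLR* 11, 2010.
- M. Charikar and R. Gao. Improved approximations for ultrametric violation distance. *SODA*, 2024.
- V. Cohen-Addad, C. Fan, E. Lee and A. de Mesmay. Fitting metrics and ultrametrics with minimum disagreements. *FOCS*, 2022.
- N. Jardine and R. Sibson. *Mathematical Taxonomy*. Wiley, 1971.
- E. Kipouridis. Fitting tree metrics with minimum disagreements. *ESA*, 2023.
- D. Kuroda, M. Dreveton, M. Grossglauser and P. Thiran. Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance. arXiv:2609.11173, 2026.
- Lee and An. Ultrametric violation distance with upper and lower bounds: A 4-approximation. 2026. As reported in C. Fan, Metric repair and testing via metric nearness, arXiv:2612.20704.
- J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160, 2005.
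- S. Li, W. He, R. Bai and P. Peng. Average sensitivity of hierarchical $k$-median clustering. arXiv:2507.10296, 2025.
- A. Mazumder, A. Roy and P. Rathore. On Hamming–Lipschitz type stability of the subdominant (minmax) ultrametric: Theory and simple proofs. arXiv:2608.04014, 2026.
- V. Moulton and M. Steel. Retractions of finite distance functions onto tree metrics. *Discrete Appl. Math.* 91, 1999.
- N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. *SODA*, 2021.
- D. Wilkinson and J. F. Willemsen. Invasion percolation: a new form of percolation theory. *J. Phys. A* 16, 1983.

## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 4.1

Let $m=|B_t(x)|$. Call $z\in B_t(x)$ *typical for $x$* if $H(x,z)<m/8$. Every other point of the ball contributes $1$ to $\psi(x,t)\le\beta(x)<m/8$. So fewer than $m/8$ points of the ball are atypical.

*(1)* By symmetry, assume $|B_t(y)|\le m$. If the two balls share fewer than $m/4$ points, then $J_t(x,y)>3/4$. Otherwise some common point $z$ is typical for both $x$ and $y$. Then (2) gives $|B_t(x)\triangle B_t(y)|\le H(x,z)+H(y,z)<m/4$.

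*(2)* If $J_t(x,y)<1/4$, then $B_t(y)$ contains more than $3m/4-m/8=5m/8$ points $z$ typical for $x$. For each of them, $y\in B_t(z)$. By (2), every typical $z$ has $|B_t(z)|\le9m/8$. Double counting bounds the number of such $y$ by $m(9m/8)/(5m/8)\le2m$. ∎

### A.2 Proof of Lemma 4.2

Let $\{a,b\}$ be the edited pair. By symmetry between $d$ and $d'$, it suffices to show that $\sum_x(\beta(x)-\beta'(x))_+\le6182$. The number $H(x,y)$ is unchanged if $x,y\notin\{a,b\}$. It changes by at most $1$ if exactly one of $x,y$ lies in $\{a,b\}$.

**The two endpoints.** Fix $t$, and let $m=|B_t(a)|$ and $m'=|B'_t(a)|\le m+1$. Every $y\in B_t(a)\setminus\{b\}$ also lies in $B'_t(a)$. Let $f=\min\{1,8H(a,y)/m\}$, and define $f'$ likewise. If $f'<1$, then
$$f\le f'm'/m+8/m\le f'+9/m.$$
Hence $f^2-f'^2\le18/m$ in every case. Summing over $y$, and allowing $1$ for the term of $b$, gives $\beta(a)-\beta'(a)\le19$. The same holds for $b$.

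**The other points.** For $x\notin\{a,b\}$, choose $t_x$ attaining $\beta(x)$ and put $m_x=|B_{t_x}(x)|$. Then $\beta(x)-\beta'(x)\le\psi(x,t_x)-\psi'(x,t_x)$. The balls of $x$ are unchanged, so only the terms of $a$ and $b$ contribute to this difference.

The contribution of $a$ is at most $128H(x,a)/m_x^2$. It is positive only if $a\in B_{t_x}(x)$ and $H(x,a)-1<m_x/8$. Since then $m_x\ge2$, such an $x$ belongs to
$$X=\{x\notin\{a,b\}:d(x,a)\le t_x,\ H(x,a)\le m_x\}.$$
It therefore suffices to prove
$$\sum_{x\in X}\frac{H(x,a)}{m_x^2}\le24.\tag{5}$$
Indeed, (5) and its analogue for $b$ give the total $2\cdot19+2\cdot128\cdot24=6182$.

Assume $X\ne\varnothing$. Choose $z\in X$ with the smallest $m_z$, and write $\mu=m_z$. Then $\beta(z)=\psi(z,t_z)\le\mu$, and this bounds $\psi(z,t)$ at every level $t$.

Let $F=B_{t_z}(z)\cup\mathcal H(z,a)$, so $|F|\le2\mu$. Each term of (5) is at most $1/\mu$, so $X\cap F$ contributes at most $2$.

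For $x\notin F$ we have $d(z,x)>t_z\ge d(z,a)$, and therefore $d(a,x)=d(z,x)$. Comparing the rows of $a$, $z$ and $x$ truncated at this common value gives
$$H(x,a)\le H(x,z)+H(z,a)\le H(x,z)+\mu.\tag{6}$$

For $M\in\{\mu,2\mu,4\mu,\dots\}$, let $X_M=\{x\in X\setminus F:M\le m_x<2M\}$. Suppose it is nonempty, and let $t=\max_{x\in X_M}d(a,x)$, attained at $x^*$. Then $d(z,a)<t\le t_{x^*}$ and $X_M\subseteq B_t(a)\cap B_t(z)$. By (2),
$$|B_t(a)|\le|B_{t_{x^*}}(a)|\le2m_{x^*}\le4M,\qquad|B_t(z)|\le4M+\mu\le5M.$$
Consequently $|X_M|\le4M$ and
$$\sum_{x\in X_M}\min\Bigl\{1,\frac{H(x,z)}{2M}\Bigr\}^2\le\psi(z,t)\le\mu.$$
By Cauchy–Schwarz, $\sum_{x\in X_M}\min\{2M,H(x,z)\}\le4M\sqrt{M\mu}$. Since $H(x,a)<2M$ on $X_M$, inequality (6) now gives
$$\sum_{x\in X_M}\frac{H(x,a)}{m_x^2}\le4\sqrt{\mu/M}+4\mu/M.$$
The sum over $M$ is less than $22$, which proves (5). ∎

### A.3 Proof of Lemma 5.1

The map $R_0$ is an ultrametric. Suppose that $U$ is one. Then so is $U^+$.

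**Merging.** For leaders we have $U^+(p,q)\ge\alpha(p)\ge\delta(p,q)$. So $U^*\ge0$, and the subtracted term vanishes when $\delta(p,q)=0$. When $\delta(p,q)>0$, we have $\alpha(p)=\alpha(q)$. Thus $U^*$ is symmetric.

Call a pair *lowered* if $U^*<U^+$ on it. We claim that every lowered pair satisfies
$$\eta(p)=\eta(q)=U^+(p,q).\tag{7}$$
Write $T=U^+(p,q)$, and let $\alpha$ be the common level. Being lowered means that $\alpha+\delta(p,q)/\lambda>T$. As $T\ge U(p,q)$, both $\eta(p)$ and $\eta(q)$ are at least $U(p,q)$. Hence $T=\max\{\eta(p),\eta(q)\}$.

Suppose that $\eta(q)=T>\eta(p)$. Then $T>\alpha$, so some leader $z$ has $U(q,z)\ge T$ and $\alpha+\delta(q,z)/\lambda\ge T$. Since $U(p,q)<T$, we get $z\ne p$ and $U(p,z)\ge T$. By (3), also $\alpha+\delta(p,z)/\lambda\ge T$. Thus $\eta(p)\ge T$, a contradiction. This proves (7).

We now check $U^*(x,y)\le\max\{U^*(x,z),U^*(z,y)\}$ for distinct $x,y,z$.

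- If neither pair on the right is lowered, this follows from the inequality for $U^+$.
- If only one is lowered, say $\{x,z\}$, then $U^+(x,z)=\eta(z)\le U^+(z,y)$. So $U^*(x,y)\le U^+(z,y)=U^*(z,y)$.
- If both are lowered, the three points have the same $\alpha$ and the same $\eta$, and $U^+$ equals this $\eta$ on all three pairs. The inequality then follows from (3).

**Attaching.** The supremum in (4) is finite. For a nontrivial cut, $t$ is bounded. If $S=\varnothing$ or $S=V$, the second case in the definition of $g$ applies to $x$ or to $y$, and it gives a bound independent of $t$. Symmetry follows by complementing $S$.

For every point $z$,
$$\max\{g_z(S,t),\ g_z(S^c,t)\}=t.\tag{8}$$
To see this, assume $z\in S$. If $v_z(S)+\lambda(t-c(z))_+\ge0$, then $g_z(S,t)=t$. Otherwise $v_z(S^c)=-v_z(S)>\lambda(t-c(z))_+$, and $g_z(S^c,t)=t$.

By (8), the value of $(S,t)$ for $(x,y)$ is at most its value for $(x,z)$ or its value for $(z,y)$. Hence $R_j$ is an ultrametric. ∎

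### A.4 Proof of Lemma 5.2

Let $D_j$ denote the claimed formula. The ultrametric inequality gives $R_0=D_0$. Suppose that $U=D_{j-1}$. Since $u_W=d$ on $W$, we have $\alpha=h_{j-1}$ on the leaders.

**Merging.** If $\delta(p,q)>0$, then $U(p,q)=\alpha(p)$. If $\delta(p,q)=0$, then $U(p,q)=d(p,q)$. It follows that $\eta=\alpha$ on the leaders, that $U^+=U$, and that $U^*=d$ on pairs of leaders. Also, $U=d$ on every pair that meets $V_{j-1}$. Thus $U^*=d$ on pairs inside $V_j$, and $U^*=D_{j-1}$ on all other pairs.

**Attaching.** Let $\bar x$ be a point of $V_j$ nearest to $x$, with $\bar x=x$ if $x\in V_j$. For $x\notin V_j$, the ultrametric inequality gives $s(x,p)=(c(x)-d(x,p))_+$. The maximum of $s(x,\cdot)$ is therefore $\sigma=c(x)-h_j(x)$. If $\sigma>0$, then $\bar x$ is a leader that attains it.

*Upper bound.* We claim that $g_x(S,t)\le h_j(x)$ whenever $(S,t)$ is admissible and $\bar x\notin S$. This is immediate for $x\in V_j$. Otherwise $v_x(S)=\sigma_S-\sigma$, where $\sigma_S=\max_{p\in Y_j\cap S}s(x,p)$. There are three cases.

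- Suppose $\sigma_S>0$, attained at $p$. Then $t\le d(p,\bar x)\le d(x,p)=c(x)-\sigma_S$. So $g_x(S,t)\le t+v_x(S)\le c(x)-\sigma$.
- Suppose $\sigma_S=0$ and $x\in S$. Then $t\le D_{j-1}(x,\bar x)=c(x)$. So $g_x(S,t)\le t-\sigma\le c(x)-\sigma$.
- Suppose $\sigma_S=0$ and $x\notin S$. Then $g_x(S,t)\le c(x)-\sigma/\lambda\le c(x)-\sigma$.

By the claim, a value above $\max\{h_j(x),h_j(y)\}$ requires $\bar x\in S$ and $\bar y\notin S$. That value is at most $t\le d(\bar x,\bar y)\le D_j(x,y)$. Hence $R_j\le D_j$.

*Lower bound.* We first show that $R_j(x,y)\ge h_j(x)$, which is trivial for $x\in V_j$. For $x\notin V_j$, take $t=c(x)$ and $S=\{z\ne x:d(x,z)<t\}$. This pair is admissible, because $U^*\ge d$ and $U^*(x,z)\ge c(x)$ for all $z\ne x$. We have $v_x(S)=\sigma$, so $g_x(S,t)=t$ and $g_x(S^c,t)=h_j(x)$. By (8) applied to $y$, one of $(S,t)$ and $(S^c,t)$ has value at least $h_j(x)$. Symmetrically, $R_j(x,y)\ge h_j(y)$.

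Finally, suppose that $t=d(x,y)$ exceeds both $h_j(x)$ and $h_j(y)$. Take $S=\{z:d(x,z)<t\}$. Then $(S,t)$ is admissible, $x,\bar x\in S$, and $y,\bar y\notin S$. Both $v_x(S)$ and $v_y(S^c)$ are nonnegative, so the value is $t$. ∎

### A.5 Proof of Lemma 5.3

Let $\varepsilon=\|d-d'\|_\infty$. The quantities $R_0$, $u_W$, $\alpha$ and $c$ move by at most $\varepsilon$. The quantities $\delta$ and $s$ move by at most $2\varepsilon$, and the votes by at most $4\varepsilon$.

Suppose that the input to a step moves by at most $\kappa\varepsilon$, where $\kappa\ge1+4/\lambda$. We claim that its output moves by at most $((1+\lambda)\kappa+5)\varepsilon$.

For merging, $\eta$ and $U^+$ move by at most $\kappa\varepsilon$. The claim follows because, on pairs of leaders,
$$U^*=\min\{U^+,\ (1+\lambda)U^+-\delta-\lambda\alpha\}.$$

For attaching, if $(S,t)$ is admissible in one run, then $(S,(t-\kappa\varepsilon)_+)$ is admissible in the other. In passing from the first to the second, each term in the definition of $g$ decreases by at most $((1+\lambda)\kappa+5)\varepsilon$. This proves the claim.

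Each step therefore multiplies $\kappa+5/\lambda$ by $1+\lambda$. Start from $\kappa=1+4/\lambda$. After $4r=1/\lambda$ steps, we have $\kappa\le e(1+36r)-20r\le81r$. ∎

### A.6 Proof of Lemma 5.4

For $j=0$, the entry $d(x,o)$ changes only if $x\in X_0$. Assume the statement for $j-1$.

Call a pond *touched* if it meets $\Sigma_j(Z_{j-1})$. Since $\Gamma_j(y)\cap W=\Lambda_j(y)$, a leader belongs to $Z_j$ exactly when its pond is touched. Since $d'\le d$, we have $\alpha'\le\alpha$ everywhere.

**Merging.** Let $\Lambda$ be an untouched pond, of level $\alpha$. No pair inside $W$ that meets $\Lambda$ is edited. So all edges from $\Lambda$ to $W\setminus\Lambda$ have length at least $\alpha$ in both runs, which gives $\alpha'=\alpha$ on $\Lambda$. A path in $W$ that starts in $\Lambda$ and uses only edges shorter than $\alpha$ stays in $\Lambda$. Hence $\delta'(p,\cdot)=\delta(p,\cdot)$ for every leader $p\in\Lambda$.

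Only leaders of $\Lambda$ can raise $\eta(p)$ above $\alpha$, and all of them lie outside $Z_{j-1}$. By induction, $\eta'(p)=\eta(p)$. Therefore the two runs have the same $U^*$ on pairs outside $Z_j$.

**Attaching.** Let $x\notin Z_j\cup V_j$. As $x\notin X_i$, its distances to $W$ are unchanged. So $c(x)$ is unchanged, and so is $s(x,p)$ for every leader $p\notin Z_j$. For a leader $p\in Z_j$, the point $x$ lies outside $\Gamma_j(p)$. Hence $d(x,p)\ge\alpha(p)\ge\alpha'(p)$, and $s(x,p)=s'(x,p)=0$.

It follows that $g_x$ is the same function in both runs and depends on $S$ only through $S\setminus Z_j$. This also holds trivially for $x\in V_j\setminus Z_j$.

For $t>0$, the pair $(S,t)$ is admissible exactly when $S$ is a union of classes of the equivalence relation $U^*<t$. For $t=0$, every $S$ is allowed. So the possible traces $S\setminus Z_j$ depend only on $U^*$ restricted to $V\setminus Z_j$. The two suprema in (4) therefore agree for $x,y\notin Z_j$. ∎

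### A.7 Proof of Lemma 5.5

**The two stages of a round do not compound.** Suppose that $q\in Y_{2i}\cap\Gamma_{2i-1}(y)$. Then $q\in\Lambda_{2i-1}(y)$, and $\alpha_{2i}(q)\le\alpha_{2i-1}(q)=\alpha_{2i-1}(y)$. Both stages use the same $u_W$, so $\Gamma_{2i}(q)\subseteq\Gamma_{2i-1}(y)$. Consequently
$$Z_{2i}=Z_{2i-2}\cup X_i\cup\bigcup_{j\in\{2i-1,2i\}}\ \bigcup_{y\in\Sigma_j(Z_{2i-2})}\Gamma_j(y).\tag{9}$$

**An exploration.** We reveal $o$, and then build sets $A_i\supseteq Z_{2i}$, starting from $A_0=X_0$. To *inspect* a point in round $i$ means to reveal which of $V_1,\dots,V_{2i}$ contain it, and nothing more.

Round $i$ begins by inspecting $A_{i-1}\cup\{a,b\}$. This determines $X_i$ and both sets $\Sigma_j(A_{i-1})$. For each $j\in\{2i-1,2i\}$ and each $y\in\Sigma_j(A_{i-1})$, run the following *invasion*.

1. Mark $y$ as visited, and set $I=\{y\}$.
2. Take a shortest edge from $I$ to a point $x$ not yet visited in this invasion, breaking ties by index. Visit and inspect $x$.
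3. Stop if $x\in V_{j-1}$. Otherwise add $x$ to $I$ if $x\in W$, and return to step 2.

The invasion visits all of $\Gamma_j(y)$. Indeed, every point of that shore is joined to $y$ by a path whose edges are shorter than $\alpha_j(y)$ and whose interior lies in $W$. While the point is unvisited, this path contains an edge from $I$ to an unvisited point. So all edges chosen before the shore is exhausted are shorter than $\alpha_j(y)$, and such edges cannot reach $V_{j-1}$.

Let $A_i$ consist of $A_{i-1}$, $X_i$ and all points visited in round $i$. By (9), $A_i\supseteq Z_{2i}$.

**Expected size.** Call a point *fresh* if it is not $o$ and has never been inspected. For $j\ge2$, each fresh point visited stops the invasion with conditional probability $1/m_{j-1}$. For $j=1$, there are at most $n=m_0$ points in total. The only other points that can be newly added are $a$, $b$ and $o$. So, conditionally on the past, an invasion adds at most $m_{j-1}+3\le4m_{j-1}$ points in expectation.

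Condition on everything revealed before round $i$. A point of $A_{i-1}$ is either known to lie in $V_{2i-2}$, or is known only to lie outside it. In both cases it belongs to $Y_j$ with probability at most $1/m_j$. Moreover,
$$\mathbb E|X_i|\le4/M_i,\qquad\Pr[X_i\cap W\ne\varnothing]=\Pr[a,b\in W]\le3/M_i^2.$$
On the latter event, $X_i$ accounts for at most four invasions.

Both stages of round $i$ have $m_{j-1}/m_j=\sqrt{M_{i-1}/M_i}$. Hence $z_i=\mathbb E|A_i|$ satisfies $z_0=2/n$ and
$$z_i\le\Bigl(1+8\sqrt{\tfrac{M_{i-1}}{M_i}}\Bigr)z_{i-1}+\frac4{M_i}+\frac{48M_{i-1}}{M_i^2}\le9\sqrt{\tfrac{M_{i-1}}{M_i}}\;z_{i-1}+\frac{52M_{i-1}}{M_i^2}.$$
Unroll this recurrence, using $M_r=1$ and $M_{i-1}=M_i^{5/4}$ for $i<r$:
$$z_r\le52M_{r-1}+52\sum_{i=0}^{r-1}9^{r-i}M_i^{-1/4}.$$
Since $M_{r-1}\ge2$, the sum is at most $\sum_{k\ge0}9^{k+1}2^{-(5/4)^k/4}$, which is a finite absolute constant. ∎

## B Proofs of the Theorems and Corollary

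### B.1 Proof of Theorem 3.1

The method of Section 4 runs in polynomial time, since only the entries of $d$ need to be considered as levels. For finite $t$, the choice of the window gives
$$t\ge h(x)\ \Rightarrow\ |B_t(x)|\ge N(x)+1>8\beta(x),\qquad t<h(x)\ \Rightarrow\ |B_t(x)|\le2N(x).\tag{10}$$

**Validity.** Suppose that $Q(x,z)$ and $Q(z,y)$ are at most $t<\infty$, for distinct $x,y,z$. By (10), all three points are good at every level $s\ge t$. Lemma 4.1(1) and the triangle inequality for $J$ give $J_s(x,y)<1/2$. Thus $Q$ satisfies the ultrametric inequality, and so does $R$.

If $d$ is an ultrametric, then $N=h=0$. Also, $J_s(x,y)$ is $0$ for $s\ge d(x,y)$ and $1$ otherwise. So $R=Q=d$.

Now let $d$ and $d'$ differ only on $\{a,b\}$. Put $N^*=\max\{N,N'\}$ and
$$\Phi=\sum_x(N^*(x)+1)\,\mathbf 1[h(x)\ne h'(x)].$$

**Step 1: $\mathbb E\Phi\le3\cdot10^5$.** Condition on $\theta$. For $x\notin\{a,b\}$, the two lists agree, so the two windows have symmetric difference of size at most $3|N(x)-N'(x)|$. For $x\in\{a,b\}$, one entry of the list moves, which adds at most $2$ to this bound.

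The height can change only if the earliest element of the union of the windows lies in their symmetric difference or is the edited entry. The union has at least $N^*(x)+1$ elements. Hence
$$\mathbb E[\Phi\mid\theta]\le6+3\sum_x|N(x)-N'(x)|.$$
Now use $\mathbb E|N(x)-N'(x)|=8|\beta(x)-\beta'(x)|$ and Lemma 4.2.

**Step 2: $Q$ and $Q'$ differ on at most $1+4\Phi$ pairs.** Let $\{x,y\}\ne\{a,b\}$, and suppose that $t=Q(x,y)<Q'(x,y)$. For every $s\ge t$ we have $J_s(x,y)<1/4$. The edit changes at most one of the two balls, by one element, so $J'_s(x,y)<1/4+1/2$.

If $t\ge\max\{h'(x),h'(y)\}$, then Lemma 4.1(1) gives $J'_s(x,y)<1/4$ for all $s\ge t$. This contradicts $Q'(x,y)>t$. So one endpoint, say $x$, satisfies
$$h(x)\le Q(x,y)<h'(x).$$
Charge the pair to $x$.

Let $t^*$ be the largest value of $Q(x,y)$ among the pairs so charged to $x$. All these points $y$ satisfy $J_{t^*}(x,y)<1/4$. By Lemma 4.1(2) and (10), their number is at most
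$$2|B_{t^*}(x)|\le2(|B'_{t^*}(x)|+1)\le4(N^*(x)+1).$$
Pairs with $Q'<Q$ are charged in the same way to points with $h'<h$. Adding the pair $\{a,b\}$ proves the bound.

**Step 3: lost points.** Condition on everything except $o$. Let $\Delta$ be the number of pairs on which $Q\ne Q'$, and let $D$ be the number of points lost in exactly one run. Such a point has $h\ne h'$ and $N^*\ge n/2$, so $nD\le2\Phi$.

The point $o$ is one of these with probability $D/n$, which contributes at most $nD/2$ changes in expectation. If $o$ is lost in both runs, the outputs agree. If it is lost in neither, the changed pairs are of three kinds.

- Pairs that meet one of the $D$ points. There are at most $nD$ of them.
- Pairs of points that are lost in neither run. There are at most $\Delta$ of them.
- Pairs $\{x,y\}$ with $x$ lost in both runs and $Q(o,y)\ne Q'(o,y)$. Averaging over $o$, there are at most $n\cdot2\Delta/n=2\Delta$ of them.

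The total is at most $3\Phi+3\Delta\le3+15\Phi$. By Step 1, $L(R)\le5\cdot10^6$, and (1) completes the proof. ∎

### B.2 Proof of Theorem 3.2

*(1)* Pass from the constant ultrametric $1$ to the constant ultrametric $2$, one entry at a time. At some step the diameter of the output changes. An ultrametric of positive diameter attains it on at least $n-1$ pairs. For the output with the larger diameter, all these pairs differ from the other output. So $L(R)\ge n-1$.

For the upper bound, let $f_k(x)=\min_{z\le k}d(x,z)$ for $1\le k\le n$, and define
$$R(d)(x,y)=\max_{k:\,f_k(x)\ne f_k(y)}\max\{f_k(x),f_k(y)\}.$$
This is a maximum of ultrametrics, one for each $k$, and so is an ultrametric. Editing $\{a,b\}$ with $a<b$ changes only the numbers $f_k(b)$, because $f_k(a)=0$ for $k\ge a$. Hence $L(R)\le n-1$.

Let $d$ be an ultrametric. If $f_k(x)<f_k(y)$, then $f_k(y)\le\max\{d(x,y),f_k(x)\}$ forces $f_k(y)\le d(x,y)$. Thus $R(d)\le d$. Conversely, let $t=d(x,y)>0$. Let $k$ be the least point at distance less than $t$ from $x$ or from $y$, say from $x$. Then $f_k(x)<t=f_k(y)$, so $R(d)(x,y)\ge t$.

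*(2)* Write $V=\{x\}\sqcup A\sqcup B$ with $|A|=m=\lceil(n-1)/2\rceil$, and let $L=L(R)$. Let $d$ equal $1+\varepsilon$ on $A\times B$ and $1$ elsewhere. Editing the $|B|$ entries between $x$ and $B$ makes $d$ an ultrametric. By (1), $R(d)$ therefore differs from $d$ on at most $L|B|$ pairs inside $A\cup B$, in expectation.

For $y\ne x$, let $d_y$ be obtained from $d$ by setting the entry $\{x,y\}$ to $0$. As $\varepsilon\to0$, each $d_y$ converges to an ultrametric. Let $G$ be the event that
$$R(d_y)(x,y)<\tfrac12<R(d_y)(x,z)\qquad\text{for all distinct }y,z\ne x.$$
By continuity, $\Pr[G]\to1$. On $G$, the ultrametric inequality gives $R(d_y)(x,z)=R(d_y)(y,z)$. So, on $G$, the number of $z\notin\{x,y\}$ with $R(d)(x,z)\ne R(d)(y,z)$ is at most $\|R(d)-R(d_y)\|_0$.

Choose distinct $a,z\in A$ and $b\in B$ uniformly at random. The four equalities
$$1=R(d)(a,z)=R(d)(x,z)=R(d)(b,z)=1+\varepsilon$$
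cannot all hold. Bounding the probability that each one fails on $G$, in order, gives
$$\Pr[G]\le\frac{2L}{m-1}+\frac L{m-1}+\frac Lm+\frac Lm .$$
Letting $\varepsilon\to0$ yields $L\ge(m-1)/5\ge(n-3)/10$.

For the last two parts, split $V$ into halves $A$ and $B$ with $|A||B|=\lfloor n^2/4\rfloor$. For $t\ge1$, let $u^t$ be the ultrametric equal to $1$ within each half and $t$ between the halves.

*(3)* Choose $\varepsilon>0$ such that $\|d-u^2\|_\infty\le\varepsilon$ implies $\|R(d)-u^2\|_\infty<1/2$. For such $d$, every entry of $R(d)$ within a half is smaller than every entry between the halves. Hence $R(d)$ is constant on $A\times B$. Pass from $u^2$ to $u^{2+\varepsilon}$ one entry at a time. At some step this constant changes.

*(4)* Obtain $d$ from $u^2$ by lowering one cross entry to $1$. For a pair $e$ with $d(e)=1$, let $w_e$ be the ultrametric equal to $1/2$ on $e$ and $3/2$ elsewhere. Then $\|d-w_e\|_\infty=1/2$, so $R(d)(e)\le(1+K)/2<2$. These pairs $e$ form a connected graph. Hence all entries of $R(d)$ are below $2$, and $R(d)$ differs from $R(u^2)=u^2$ on all of $A\times B$. ∎

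### B.3 Proof of Theorem 3.3

**Upper bound.** By Lemmas 5.1–5.3, Construction II is an $81r$-stable method. If $n^{(4/5)^{r-1}}\ge2$, Lemmas 5.4 and 5.5 give
$$L(R)\le C_1\,n^{1+(4/5)^{r-1}}.$$
Otherwise, use the largest $r'<r$ with $n^{(4/5)^{r'-1}}\ge2$. This power of $n$ is then less than $2^{5/4}$, so $L(R)\le3C_1n$.

For $K\ge81$, take $r=\lfloor K/81\rfloor$ and note that
$$(4/5)^{r-1}\le\tfrac{25}{16}(4/5)^{K/81}\le2^{1-K/256}.$$
For $K<81$, the claimed exponent exceeds $2$, and single linkage suffices.

**Lower bound.** Let $R$ be $K$-stable. Put
$$T=(K+1)/2,\qquad k=\lfloor T\rfloor+1,\qquad\ell=2L(R)/n.$$
Suppose for now that $w\ge2$ is an integer with $w^{2^k}\le n/2$.

*A nested instance.* Let $s_{-1}=1$ and $s_i=ws_{i-1}^2$, so that $s_i=w^{2^{i+1}-1}$. A *block of type $0$* consists of $s_0$ points at mutual distance $0$. For $i\ge1$, a *block of type $i$* consists of $s_i/s_{i-1}$ blocks of type $i-1$ at mutual distance $i$.

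Take disjoint blocks $Q_0,\dots,Q_{k-1}$, with $Q_i$ of type $i$. They use at most $2s_{k-1}\le n/2$ points. Let $O_0$ consist of the remaining points, at mutual distance $0$. Put $Q_i$ at distance $i+1$ from $O_i$, and set $O_{i+1}=O_i\cup Q_i$. This defines an ultrametric $u$ on $V=O_k$.

*Tight inputs.* Call $d$ *tight* if it is integer-valued, vanishes on $O_0$, and satisfies $d\le u_d+1$. Such a $d$ is within $1/2$ of the ultrametric $u_d+1/2$. By $K$-stability,
$$u_d(x,y)=0\ \Rightarrow\ R(d)(x,y)\le T.\tag{11}$$
For a block $Q$, define
$$\varphi_d(Q)=\frac1{|Q||O_0|}\sum_{x\in Q,\ z\in O_0}\Pr[R(d)(x,z)\le T],$$
and set $\varphi_d(O_i)=1$ by convention. By (1),
$$|\varphi_d(Q)-\varphi_{d'}(Q)|\le\ell\,\|d-d'\|_0/|Q|.\tag{12}$$

**Claim.** *Let $0\le i<k$, and let $d$ be tight with $\min\{d,i+1\}=\min\{u,i+1\}$. Let $Q$ be a block of type $i$, and let $\widehat Q$ be another such block or $O_i$. If $d=i+1$ on $Q\times\widehat Q$, then*
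$$|\varphi_d(Q)-\varphi_d(\widehat Q)|\le\varepsilon_i:=(3^{i+1}-1)\,\ell/w.$$

*Proof of the claim.* We use induction on $i$. Choose $P\subseteq Q$ and $\widehat P\subseteq\widehat Q$, each of size $s_{i-1}$. For $i=0$, these are single points. For $i\ge1$, they are blocks of type $i-1$, with $\widehat P=Q_{i-1}$ when $\widehat Q=O_i$. Obtain $d'$ by lowering the entries on $P\times\widehat P$ to $i$.

Among the threshold graphs $\{d\le t\}$ with integer $t$, only the one with $t=i$ changes, and there the components $Q$ and $\widehat Q$ merge. Since $d'\le i+1$ on their union, $d'$ is tight. By (12), each of $\varphi(Q)$ and $\varphi(\widehat Q)$ moves by at most $\ell s_{i-1}^2/s_i=\ell/w$.

If $i=0$, then $u_{d'}$ vanishes on $Q\cup\widehat Q$. By (11) and the ultrametric inequality, $\varphi_{d'}(Q)=\varphi_{d'}(\widehat Q)$. This gives the bound $2\ell/w=\varepsilon_0$.

If $i\ge1$, then $\min\{d',i\}=\min\{u,i\}$. The induction hypothesis for $d'$ applies to the following pairs:

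- $P$ and any other block of type $i-1$ in $Q$;
- $P$ and $\widehat P$;
- $\widehat P$ and any other block of type $i-1$ in $\widehat Q$, or $\widehat P$ and $O_{i-1}$ when $\widehat Q=O_i$.

Averaging over sub-blocks gives $|\varphi_{d'}(Q)-\varphi_{d'}(\widehat Q)|\le3\varepsilon_{i-1}$. Since $3\varepsilon_{i-1}+2\ell/w=\varepsilon_i$, the claim follows.

*Completing the bound.* Apply the claim to $d=u$, $Q=Q_{k-1}$ and $\widehat Q=O_{k-1}$. Since $R(u)=u$ and $k>T$, we have $\varphi_u(Q_{k-1})=0$. Hence $1\le3^k\ell/w$, that is,
$$L(R)\ge\frac{nw}{2\cdot3^k}.$$

Let $\xi=n^{2^{-k}}$, and note that $k\ge2$. If $\xi\ge4$, we may take $w=\lfloor(n/2)^{2^{-k}}\rfloor\ge\xi/4$. If $\xi<4$, then $3^{-k}\xi<1$. In both cases, Theorem 3.2(2) also gives $L(R)\ge n/20$. Therefore
$$L(R)\ge\frac n{20}\max\{1,\,3^{-k}\xi\}\ge\frac n{20}\,(3^{-k}\xi)^{2^{-k}}\ge\frac1{40}\,n^{1+4^{-k}}.$$
Finally, $k\le(K+3)/2$ gives $4^{-k}\ge2^{-K-3}$. ∎

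### B.4 Proof of Corollary 3.4

The first statement follows from (1), the identity $R(u)=u$ and the triangle inequality.

For the second, we use the standard passage from tree metrics to ultrametrics through a root [Agarwala et al., 1999; Kipouridis, 2023]. Choose a root $q\in V$ uniformly at random. For distinct $x,y\ne q$, put
$$\rho(x)=d(q,x),\qquad\gamma(x,y)=\tfrac12\bigl(\rho(x)+\rho(y)-d(x,y)\bigr).$$
Apply Theorem 3.1 to the dissimilarity $e^{-\gamma}$ on $V\setminus\{q\}$, with an independent seed, and call the output $u$. With $-\log0=\infty$, define
$$\hat\gamma(x,y)=\bigl(\min\{\rho(x),\ \rho(y),\ -\log u(x,y)\}\bigr)_+ .$$
Output $\rho(x)$ on the pair $\{q,x\}$, and $\rho(x)+\rho(y)-2\hat\gamma(x,y)$ on the pair $\{x,y\}$.

We have $0\le\hat\gamma(x,y)\le\min\{\rho(x),\rho(y)\}$ and $\hat\gamma(x,y)\ge\min\{\hat\gamma(x,z),\hat\gamma(z,y)\}$. So the output is realized by the tree obtained by gluing the segments $[0,\rho(x)]$ along their initial parts $[0,\hat\gamma(x,y)]$.

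If $d$ is a tree metric, then $\gamma(x,y)$ is the length shared by the paths from $q$ to $x$ and to $y$. In that case $e^{-\gamma}$ is an ultrametric and $\hat\gamma=\gamma$, so the output is $d$.

An edit that avoids $q$ changes one entry of $e^{-\gamma}$ and no value of $\rho$. An edit that meets $q$ changes at most $n$ entries of $e^{-\gamma}$ and one value of $\rho$, and this happens with probability $2/n$. The expected number of changed output entries is therefore at most
$$C_0+\tfrac2n\,(C_0n+n)=3C_0+2.\qquad∎$$
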